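# Identification of Panel Multinomial Choice Models with Infinite-Dimensional Fixed Effects, Endogenous Prices and No Excluded Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a panel multinomial choice model with nonseparable, infinite-dimensional fixed effects and shocks, in which sellers may observe the shocks before setting prices. Utility depends on an index equal to willingness to pay, a function of characteristics common to all agents, minus price. We identify this function nonparametrically, up to a constant, with no excluded instrument and without specifying conduct. Characteristics must affect the equilibrium index only through the gap between willingness to pay and cost. We also require smoothness, small exogenous changes in two continuous characteristics, and a testable rank condition on unobserved cost heterogeneity. Six periods suffice if shocks are exchangeable, and twenty if they are stationary. With linear willingness to pay and costs, and characteristics that are i.i.d. and elliptical given the fixed effect, a closed-form estimator is root-$N$ consistent under moment and rank conditions.

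## 1 Introduction

This paper shows that willingness to pay can be point identified from a short panel of multinomial choices when prices are endogenous, heterogeneity is infinite-dimensional, and no excluded instrument is available. The place of the instrument is taken by the fixed effects themselves, in the form of persistent unobserved differences in costs.

The demand side is the model of Gao and Li (2020), with the index measured in money:

$$
y_{ijt}=\mathbb 1\Big\{u_j(\delta_{ijt},A_i,\epsilon_{it})>\max_{k\ne j}u_k(\delta_{ikt},A_i,\epsilon_{it})\Big\},\qquad \delta_{ijt}=g_j(X_{ijt})-P_{ijt}. \tag{1}
$$

Here $X_{ijt}$ collects the characteristics of product $j$, $P_{ijt}$ is its price, and $g_j$ is the willingness-to-pay function. The utilities $u_j$ are unknown. The fixed effect $A_i$ and the shock $\epsilon_{it}$ may have any dimension, and the dependence between $A_i$ and the characteristics is not modeled. If $g_j(x)=x'\beta_0$, then $\beta_0$ is the parameter of Gao and Li with the price coefficient normalized to $-1$.

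Gao and Li assume that shocks are time homogeneous given all covariates, including price. A seller who raises the price when demand is high violates this assumption, and they list such endogeneity as the first limitation of their approach. With discrete outcomes, even a valid instrument generally yields only bounds (Chesher, 2010).

We let prices respond to the shocks and use one property that standard pricing models share. Suppose a change in characteristics raises both willingness to pay and marginal cost by one dollar. Then the price rises by one dollar and nobody's choice changes. Along such a neutral direction, the price change measures willingness to pay exactly, whatever the form of demand and competition. Agents served at different costs have different neutral directions, and two directions determine a gradient in the plane.

In a short panel, no agent's neutral direction can be estimated. We avoid estimating it. The signed area of the triangle formed by three (choice, index) pairs has mean zero to leading order, for every agent. Multiplying this area by changes in choices from other periods gives two linear equations for two partial derivatives of $g_j$.

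Theorem 1, the main result, turns these equations into nonparametric identification of $g_j$ under smoothness, support and rank conditions. With one product, i.i.d. shocks and monotone pricing, Corollary 1 then recovers a weighted average price effect. Theorem 2 shows that identification can fail without cost heterogeneity, without the pricing restriction, without small changes in characteristics, or with only two periods.

We next take willingness to pay and costs to be linear, and restrict how characteristics depend on the fixed effect. Time effects and lagged choices can then be allowed. Theorem 3 identifies $\beta_0$ from three periods unless choice probabilities have a single-index form. Theorem 4 gives a root-$N$ estimator for elliptical characteristics. Finally, we extend the argument to a general class of models with agent-specific indices.

The approach has limitations. Willingness to pay must be common to all agents, although price sensitivity need not be. Price must enter the index additively, which excludes the price–promotion interaction in the application of Gao and Li. Characteristics must be strictly exogenous, and at least two must be continuous. We do not identify the whole demand system.

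Our work belongs to the literature on semiparametric panel choice that runs from Manski (1987) to Shi, Shum and Song (2018) and Pakes and Porter (2024). The closest paper on endogeneity is Gao and Wang (2024). They allow endogenous covariates in models with additive fixed effects, leave the determination of those covariates unrestricted, and obtain inequalities that in general give bounds. Laage (2024) and Li (2026) obtain point identification in linear random-coefficient panels using instruments and control variables. Conditioning on near-stayers, whose covariates barely change, follows Hoderlein and White (2012) and Chernozhukov, Fernández-Val and Newey (2019).

In the demand literature, Berry and Haile (2014) identify the entire demand function with one scalar demand shock per product, excluded instruments and a completeness condition. Borusyak, Chen, Hull and Lei (2025) dispense with exogenous characteristics but keep instruments for price. MacKay and Miller (2025) dispense with instruments by specifying demand and conduct and restricting the covariance of demand and cost shocks. To our knowledge, no earlier result gives point identification with nonseparable shocks of arbitrary dimension, fixed effects, unknown conduct and no excluded instrument.

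Two of our ingredients are classical. The pricing restriction is the neutrality of statutory tax incidence (Weyl and Fabinger, 2013). Zoutman, Gavrilova and Hopland (2018) use a related restriction for identification with an observed tax. The idea that heterogeneous sellers trace out the valuations of identical buyers is due to Rosen (1974), under perfect competition. Rigobon (2003) and Lewbel (2012) also replace exclusion restrictions with heterogeneity, in linear systems where it is indexed by observed regimes or covariates.

Section 2 contains the model and the main theorem. Section 3 treats the linear specification and estimation, Section 4 the general framework, and Section 5 concludes. Proofs not given in the text are in the appendices.

## 2 Panel Multinomial Choice Model with Endogenous Prices

### 2.1 Model and Assumptions

Choices follow (1), where:

- $i=1,\dots,N$ indexes agents and $t=1,\dots,T$ indexes periods, with $T$ fixed.
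- $j=1,\dots,J$ indexes products. The maximum in (1) may include an outside option with utility $u_0(A_i,\epsilon_{it})$.
- $X_{ijt}\in\mathcal X\subseteq\mathbb R^D$ with $D\ge2$, and $\mathbf X_i$ collects the characteristics of all products in all periods.
- Each $u_j$ is weakly increasing in its first argument.
- $A_i$ and $\epsilon_{it}$ contain all unobservables on both the demand side and the supply side.

The marginal cost of supplying product $j$ is $c_j(X_{ijt},A_i)+\omega_j(A_i,\epsilon_{it})$, with $c_j$ and $\omega_j$ unknown. Define the *surplus*

$$
V_{ijt}=V_j(X_{ijt},A_i):=g_j(X_{ijt})-c_j(X_{ijt},A_i),
$$

and let $\mathbf V_{it}$ and $\boldsymbol\delta_{it}$ denote the $J$-vectors of surpluses and indices.

**Assumption 1 (Random Sampling).** Observables and unobservables are i.i.d. across $i$, and prices have finite second moments.

**Assumption 2 (Neutral Pricing).** $\boldsymbol\delta_{it}=d(\mathbf V_{it},A_i,\epsilon_{it})$ for some unknown function $d$.

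To see where Assumption 2 comes from, note that setting a price is the same as setting an index. The margin on a sale is

$$
P_{ijt}-c_j(X_{ijt},A_i)-\omega_j(A_i,\epsilon_{it})=V_{ijt}-\omega_j(A_i,\epsilon_{it})-\delta_{ijt}.
$$

Once strategies are written as indices, characteristics enter the payoffs of buyers and sellers only through $\mathbf V_{it}$. Assumption 2 therefore holds under Bertrand competition with any ownership structure, under joint profit maximization and under bargaining, provided that equilibrium selection depends only on $(\mathbf V_{it},A_i,\epsilon_{it})$. Sellers may observe any part of $\epsilon_{it}$, and their prior about it may be included in $A_i$. Conduct itself may vary with $(A_i,\epsilon_{it})$. Menu costs and fixed percentage markups generally violate the assumption.

**Assumption 3 (Time Homogeneity of Triples).** Given $(\mathbf X_i,A_i)$, the distribution of $(\epsilon_{ir},\epsilon_{is},\epsilon_{it})$ is the same for all $(r,s,t)\in\mathcal T$, where either

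- (a) $\mathcal T$ consists of all ordered triples of distinct periods, or
- (b) $\mathcal T=\{(r,r-1,r+1):1<r<T\}$.

Case (a) holds for exchangeable shocks. Case (b) holds for strictly stationary shocks with any serial dependence. Prices are absent from the conditioning set. In other respects the assumption is stronger than the pairwise homogeneity of Gao and Li, so neither model nests the other.

From now on we fix a product $j$. Let $Y_j(v,A,\epsilon)$ be its choice indicator when the index vector is $d(v,A,\epsilon)$. For $(r,s,t)\in\mathcal T$, define

$$
\begin{aligned}
G_i(v,v')&=\mathbb E\big[Y_j(v,A_i,\epsilon_{ir})\,Y_j(v',A_i,\epsilon_{is})\mid \mathbf X_i,A_i\big],\\
H_i(v,v',v'')&=\mathbb E\big[Y_j(v,A_i,\epsilon_{ir})\,Y_j(v',A_i,\epsilon_{is})\,d_j(v'',A_i,\epsilon_{it})\mid \mathbf X_i,A_i\big].
\end{aligned}
$$

By Assumption 3, these functions do not depend on the triple.

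**Assumption 4 (Smoothness).** $\mathcal X$ is open, bounded and convex. For some constant $L$, the following functions are almost surely bounded by $L$ and $L$-Lipschitz:

- (i) each $g_k$, each $c_k(\cdot,A_i)$, and their gradients;
- (ii) $G_i$, $H_i$, and their partial derivatives in $(v_j,v_j',v_j'')$ of order at most one in each variable, when each argument ranges over an open rectangle containing $\prod_kV_k(\mathcal X,A_i)$.

With conditionally i.i.d. shocks, (ii) holds if the conditional means of $Y_j$ and $d_j$ are uniformly bounded together with their first two derivatives in $v$. The constant $L$ need not be known. We do not assume that the distribution of $A_i$ given $\mathbf X_i$ is continuous in $\mathbf X_i$.

### 2.2 Key Identification Strategy

Fix a value $\mathbf x^0$ of one period's characteristics, with $x$ denoting those of product $j$, and fix two coordinates $a\neq b$. For small $h>0$, let $\mathbf x^1$ and $\mathbf x^2$ add $h$ to coordinates $a$ and $b$ of $x$, respectively. We study agents who move among these three points.

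Give each period a label $\ell(t)\in\{0,1,2\}$. In case (a), the first six periods are labeled

$$0,1,2,0,1,2.$$

In case (b), the first twenty are labeled

$$0,0,1,2,2,0,1,1,0,2,2,1,0,0,2,1,1,2,0,0.$$

For each of the 18 words $(k,l,m)$ with $l\ne m$, there is a triple $(r,s,t)\in\mathcal T$ with these labels. In case (a), take $(4+k,1+l,1+m)$. In case (b), each such block $l,k,m$ occurs exactly once in the string. Let $B_h$ be the event that the characteristics in every labeled period $t$ lie within $h^4$ of $\mathbf x^{\ell(t)}$.

For a scalar sequence $R=(R_t)$, write $[k,l,m]_R=y_{ijr}\,y_{ijs}\,R_t$ for the triple just chosen. Set $\sigma_{01}=\sigma_{12}=\sigma_{20}=1$ and $\sigma_{ml}=-\sigma_{lm}$, and define

$$
\Omega_k(R)=\sum_{l\neq m}\sigma_{lm}\big([k,l,m]_R-[0,l,m]_R\big),\qquad k=1,2 .
$$

In case (a), this is a change in choices times twice a signed area:

$$
\Omega_k(R)=(y_{ij,4+k}-y_{ij4})\det\begin{pmatrix}1&y_{ij1}&R_1\\1&y_{ij2}&R_2\\1&y_{ij3}&R_3\end{pmatrix}.
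$$

For a function $f$ on $\{0,1,2\}^3$, let $\Delta_{klm}f$ be the triple difference that moves its three arguments from $0$ to $k$, $l$ and $m$. Expanding the differences gives

$$
\sum_{l\ne m}\sigma_{lm}\big(f(k,l,m)-f(0,l,m)\big)=\Delta_{k12}f-\Delta_{k21}f. \tag{2}
$$

Now condition on $(\mathbf X_i,A_i)$ in the event $B_h$. All remainders below have nonrandom bounds. Let $v^k$ be the surplus vector of agent $i$ at $\mathbf x^k$, and put

$$
\theta_i=\big(\partial_aV_j(x,A_i),\ \partial_bV_j(x,A_i)\big)',\qquad \kappa_i=\frac{\partial^2G_i}{\partial v_j\,\partial v_j'}(v^0,v^0).
$$

The vectors $v^k$ and $v^0$ differ only in coordinate $j$, by $w_k=h\theta_{ik}+O(h^2)$.

First take $R_t=\delta_{ijt}$. By Assumptions 2 and 3 and Lipschitz continuity, the conditional mean of $[k,l,m]_R$ is $f(k,l,m)+O(h^4)$, where $f(k,l,m)=H_i(v^k,v^l,v^m)$. A triple difference is the integral of the mixed third derivative over a box, so

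$$
\Delta_{klm}f=w_kw_lw_m\,\frac{\partial^3H_i}{\partial v_j\,\partial v_j'\,\partial v_j''}(v^0,v^0,v^0)+O(h^4).
$$

The leading term is symmetric in $l$ and $m$, and therefore cancels in (2). The cancellation occurs because both characteristics act through the same scalar surplus. It does not require knowing $\theta_i$.

Next take $R_t=\phi(X_{ijt})$, where $\phi$ has a bounded Lipschitz gradient. Write $\phi_1=\partial_a\phi(x)$ and $\phi_2=\partial_b\phi(x)$. The conditional mean is again $f(k,l,m)+O(h^4)$, now with $f(k,l,m)=G_i(v^k,v^l)\,\phi(\mathbf x_j^m)$. Hence

$$
\Delta_{klm}f=w_kw_l\big(\kappa_i+O(h)\big)\big(h\phi_m+O(h^2)\big)=h^3\kappa_i\theta_{ik}\theta_{il}\phi_m+O(h^4).
$$

Substituting both expansions into (2) proves the following.

**Proposition 1 (Key Identifying Restrictions).** *Let Assumptions 1–4 hold, with $T\ge6$ in case (a) or $T\ge20$ in case (b). Almost surely on $B_h$,*

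$$
\begin{aligned}
\mathbb E[\Omega_k(\delta_{ij})\mid\mathbf X_i,A_i]&=O(h^4),\\
\mathbb E[\Omega_k(\phi(X_{ij}))\mid\mathbf X_i,A_i]&=h^3\kappa_i\theta_{ik}(\theta_{i1}\phi_2-\theta_{i2}\phi_1)+O(h^4).
\end{aligned}
$$

Let $\Omega=(\Omega_1,\Omega_2)'$, and let $X^a_{ij}$ be the sequence of $a$-th characteristics of product $j$. Define

$$
\pi_h=h^{-3}\,\mathbb E[\Omega(P_{ij})\mid B_h],\qquad
\Gamma_h=h^{-3}\,\mathbb E\big[\big(\Omega(X^a_{ij}),\,\Omega(X^b_{ij})\big)\mid B_h\big],\qquad
M_h=\mathbb E[\kappa_i\theta_i\theta_i'\mid B_h].
$$

The vector $\pi_h$ and the $2\times2$ matrix $\Gamma_h$ are moments of the data.

**Theorem 1 (Point Identification).** *Let Assumptions 1–4 hold, with $T\ge6$ in case (a) or $T\ge20$ in case (b). Suppose that $\mathbb P(B_h)>0$ for all small $h$, and that*

$$
\limsup_{h\to0}|\det M_h|>0. \tag{3}
$$

*Then $\partial_ag_j(x)$ and $\partial_bg_j(x)$ are point identified. Condition (3) is equivalent to $\limsup_{h\to0}|\det\Gamma_h|>0$, and*

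$$
\big(\partial_ag_j(x),\ \partial_bg_j(x)\big)'=\lim\Gamma_h^{-1}\pi_h \tag{4}
$$

*along any sequence $h\to0$ on which $\det\Gamma_h$ is bounded away from zero.*

*If, at a dense set of $x\in\mathcal X$, every coordinate belongs to a pair satisfying these conditions, then $g_j$ is identified up to an additive constant. If $g_j$ is linear, one such point per coordinate suffices.*

*Proof.* The map $\Omega$ is linear and $P_{ijt}=g_j(X_{ijt})-\delta_{ijt}$. Apply Proposition 1 to $g_j$ and to the two coordinate functions, and average over $B_h$. With $\nabla$ denoting the left side of (4),

$$
\pi_h=M_h\Lambda\nabla+O(h),\qquad \Gamma_h=M_h\Lambda+O(h),\qquad \Lambda=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

Since $M_h$ is bounded, $\det\Gamma_h=\det M_h+O(h)$ and $\pi_h=\Gamma_h\nabla+O(h)$. Along the stated sequence $\Gamma_h^{-1}$ is bounded, which gives (4). Any observationally equivalent structure satisfying Assumptions 1–4 has the same $(\pi_h,\Gamma_h)$, and hence the same $\nabla$. The last two claims follow because the gradient of $g_j$ is continuous and $\mathcal X$ is connected. ∎

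The support condition holds if $(\mathbf x^0,\dots,\mathbf x^0)$ is interior to the support of $\mathbf X_i$. It also allows the remaining characteristics, including those of rivals, to be discrete or constant over time. Rivals' prices are never used.

To interpret (3), let $(\kappa,\theta)$ and $(\tilde\kappa,\tilde\theta)$ be independent draws of $(\kappa_i,\theta_i)$ given $B_h$. Then

$$
\det M_h=\tfrac12\,\mathbb E\big[\kappa\tilde\kappa\,(\theta_1\tilde\theta_2-\theta_2\tilde\theta_1)^2\big].
$$

With i.i.d. shocks, $\kappa_i$ is the squared derivative of the choice probability with respect to own surplus. With dependent shocks, $\kappa_i\ge0$ whenever $Y_j$ is increasing in $v_j$. In either case, suppose the distribution of $(\kappa,\theta)$ converges as $h\to0$. Then (3) says exactly that, in the limit, the surplus gradients of agents with $\kappa>0$ do not all lie on one line through the origin. Since $g_j$ is common, this is a condition on cost heterogeneity. Two unobserved cost types are enough.

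Once $g_j$ is known up to a constant, changes in the index are observed, and we can also measure price sensitivity. Let $J=1$ and drop the product subscript. Suppose that $d$ depends on $\epsilon_{it}$ through the seller's signal $\zeta_{it}$. Let $q_i(\delta,\zeta)$ be the probability of purchase at index $\delta$, given $(\mathbf X_i,A_i)$ and $\zeta_{it}=\zeta$. Its derivative $q_i'$ is minus the causal effect of price on demand.

**Corollary 1 (Average Price Effect).** *Let Assumptions 1–4 hold with $J=1$, $T\ge6$, conditionally i.i.d. shocks and $\mathbb P(B_h)>0$. Suppose that $d$ and $q_i$ have uniformly bounded first and second derivatives in their first arguments, and that $d'\ge0$. Evaluate $d'$ at $v^0$ and $q_i'$ at the corresponding index, and put $\varpi=\|\theta_i\|^2\,d'\,\mathbb E[d'\mid\mathbf X_i,A_i]\ge0$. If $\mathbb E[\varpi\mid B_h]$ is bounded away from zero, then*

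$$
\frac{\sum_{k=1}^2\mathbb E[(y_{i,1+k}-y_{i1})(\delta_{i,4+k}-\delta_{i4})\mid B_h]}{\sum_{k=1}^2\mathbb E[(\delta_{i,1+k}-\delta_{i1})(\delta_{i,4+k}-\delta_{i4})\mid B_h]}=\frac{\mathbb E[\varpi q_i'\mid B_h]}{\mathbb E[\varpi\mid B_h]}+O(h).
$$

*Proof.* Given $(\mathbf X_i,A_i)$, the two factors in each product are independent. A change in $y$ has conditional mean $h\theta_{ik}\mathbb E[q_i'd'\mid\mathbf X_i,A_i]+O(h^2)$. A change in $\delta$ has conditional mean $h\theta_{ik}\mathbb E[d'\mid\mathbf X_i,A_i]+O(h^2)$. Multiply, sum over $k$ and average over $B_h$. ∎

This is a weighted average of the kind that Angrist, Graddy and Imbens (2000) obtain from an observed supply shifter.

### 2.3 Limits of Identification

We now show that the main conditions cannot simply be dropped. Part (b) below uses the following *monopoly example*. There is one product, $D=2$ and $g=0$. The agent buys if $\delta_{it}+\eta_{it}>0$, where $\eta_{it}$ is uniform on $[0,1]$. Marginal cost is $c(X_{it},A_i)+\omega_{it}$, where $\omega_{it}$ equals $0.2$ or $0.6$ with equal probability. The function $c$ satisfies $|c|\le0.1$ and has uniformly bounded first and second derivatives. All shocks are independent of each other and of $(\mathbf X_i,A_i)$. The seller charges the monopoly price $(1+c+\omega_{it})/2$.

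The example satisfies Assumptions 1–4 with $\kappa_i=1/4$. It allows any distribution of $(\mathbf X_i,A_i)$ and any heterogeneity in the direction of the cost gradient.

**Theorem 2 (Limits of Identification).**

*(a) Let Assumptions 1–4 hold. Suppose that $V_j(x,A)=\psi(\nu(x),A)$, where $\nu$ is common to all agents, and $\nu$ and $\psi(\cdot,A)$ have uniformly bounded first and second derivatives. Suppose that $d_j$ depends on the surplus vector only through $V_j$. Suppose finally that $n\mapsto d_j(\psi(n,A),A,\epsilon)$ is continuously differentiable on $\mathbb R$, with derivative at least $m>0$ in absolute value. Then, for every $T$ and every $|\lambda|<m$, the function $g_j+\lambda\nu$ is observationally equivalent to $g_j$.*

*(b) In the monopoly example, let $\tilde g:\mathbb R^2\to[-0.05,0.05]$ have bounded first and second derivatives. Then $\tilde g$ is observationally equivalent to $g$, through a structure with i.i.d. shocks, in each of these cases:*

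1. *$T$ is arbitrary, and Assumption 2 is relaxed so that price may be any function of $(X_{it},A_i,\epsilon_{it})$.*
2. *Assumption 2 is maintained and $T=2$.*
3. *Assumption 2 is maintained, $T$ is arbitrary, and $\|X_{it}-X_{is}\|$ is bounded away from zero for $t\ne s$.*

Part (a) shows that it is the heterogeneity that delivers identification. When all agents share one surplus index, its effect on willingness to pay cannot be separated from its effect on markups. Case 1 of part (b) applies even if one coordinate is known to be excluded from demand. An observed instrument is therefore no substitute for Assumption 2.

## 3 Linear Specification and Estimation

Theorem 1 relies on near-stayers because it leaves the dependence between $A_i$ and $\mathbf X_i$ unmodeled. We now restrict that dependence. Throughout this section,

$$
g_j(x)=x'\beta_0,\qquad c_j(x,A)=x'\gamma(A), \tag{5}
$$

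and $\theta_i=\beta_0-\gamma(A_i)\in\mathbb R^D$ is the full surplus gradient. We drop Assumptions 3 and 4, and weaken the choice equation in (1) and Assumption 2 as follows.

**Assumption 2′ (Dynamic Neutrality).** The choices and indices in period $t$ are a function, which may vary with $t$, of $(\mathbf V_{i1},\dots,\mathbf V_{iT},A_i,\boldsymbol\epsilon_i)$, where $\boldsymbol\epsilon_i$ collects all shocks and initial conditions.

This permits time effects, lagged choices and stockpiling. It also permits forward-looking sellers whose forecasts depend on characteristics through the surpluses.

### 3.1 Identification without Stayers

Let $T=3$, and let $\bar X_{ij}$ be the time average of $X_{ijt}$. Let $C_i$ consist of $\bar X_{ij}$ and all rival characteristics. Put $\xi_i=(\xi_{i1},\xi_{i2})$, where $\xi_{it}=X_{ijt}-\bar X_{ij}$. We use a sufficiency restriction in the style of Mundlak (1978) and Altonji and Matzkin (2005).

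**Theorem 3 (Three Periods).** *Let Assumptions 1 and 2′ and (5) hold. Suppose that:*

1. *$\xi_i$ is independent of $(A_i,\boldsymbol\epsilon_i)$ given $C_i$.*
2. *Given $C_i=c$, $\xi_i$ has a density that is positive on a nonempty open convex set $O_c$.*
3. *As the characteristics range over any compact set, the function giving $\delta_{ij2}$ is bounded by an integrable function of $(A_i,\boldsymbol\epsilon_i)$.*

*Then $\beta_0$ is point identified, unless there is a $\lambda\neq0$ such that, for almost every $c$, the distribution of the choice history given $(\xi_i,C_i)=(\xi,c)$ depends on $\xi\in O_c$ only through $(\lambda'\xi_1,\xi_2)$.*

The exception is a single-index property of observed choice probabilities, and it can be examined without price data.

### 3.2 Root-$N$ Estimation

Let $T=6$ and write $X_t$ for $X_{ijt}$. For a scalar sequence $R$, let $e_i(R)$ be the determinant of the matrix with rows $(1,y_{ijt},R_t)$ for $t=1,2,3$. Let $\tilde e_i(R)$ be the same determinant for $t=4,5,6$. Both are applied to vectors coordinate by coordinate. Define

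$$
\begin{aligned}
z_i&=\det\big[(X_2-X_1,\ X_3-X_1)'(X_5-X_4,\ X_6-X_4)\big]\;\tilde e_i(X),\\
\hat\beta&=\Big(\sum_{i=1}^Nz_i\,e_i(X)'\Big)^{-1}\sum_{i=1}^Nz_i\,e_i(P_{ij}).
\end{aligned}
$$

**Assumption 5 (Elliptical Characteristics).** Given $A_i$, $\boldsymbol\epsilon_i$ and all rival characteristics, $X_1,\dots,X_6$ are i.i.d. from an elliptical distribution that depends only on $A_i$, with mean $\mu_i$ and nonsingular covariance $\Sigma_i$.

Both $\mu_i$ and $\Sigma_i$ may be related to the agent's tastes and costs in any way. We use ellipticity only to make conditional means linear, as do Ruud (1983) and Li and Duan (1989).

**Theorem 4 (Asymptotic Normality).** *Let Assumptions 1, 2′ and 5 and (5) hold. Suppose that $\Gamma=\mathbb E[z_ie_i(X)']$ and $\Psi=\mathbb E[z_iz_i'\,e_i(\delta_{ij})^2]$ exist and are finite.*

*(i) If $\Gamma$ is nonsingular, then $\sqrt N(\hat\beta-\beta_0)\overset{d}{\to}\mathcal N\big(0,\Gamma^{-1}\Psi(\Gamma^{-1})'\big)$.*

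*(ii) Suppose also that (1) and Assumption 2 hold, and that shocks and rival characteristics are jointly i.i.d. over time given $A_i$. Let $\rho_i$ be the slope in the linear regression of $y_{ijt}$ on $V_{ijt}$ given $A_i$, with $\rho_i=0$ if $\theta_i=0$. Then $\Gamma$ is nonsingular if and only if no line through the origin contains $\rho_i\theta_i$ almost surely.*

The estimator needs no bandwidth, first-stage regression or numerical search, and its rate does not depend on $J$.

The condition in (ii) is close to necessary for identification. Suppose $\theta_i=\alpha(A_i)\lambda$, and the pricing conditions of Theorem 2(a) hold with $\nu(x)=x'\lambda$. The structure built in the proof of that theorem then satisfies (5), so $\beta_0$ is not identified.

## 4 General Econometric Framework of Agent-Specific Index Conditions

The argument of Section 2 did not use utility maximization. It used the fact that the covariates act on each agent through fewer indices than there are covariates, and that these indices differ across agents. We now state this structure in general.

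Let $Y_{it}\in\mathbb R^K$ be a bounded outcome. Let $R_{it}$ be a scalar that is observed when the indicator $S_{it}$ equals one. Split the covariates as $X_{it}=(Z_{it},W_{it})$ with $Z_{it}\in\mathbb R^{K+1}$.

**Definition 1 (Agent-Specific Index Condition).** A function $g$ satisfies the $K$-index condition if

$$
\big(Y_{it},\ S_{it},\ S_{it}(R_{it}-g(X_{it}))\big)=\Phi\big(V(X_{it},A_i),W_{it},A_i,\epsilon_{it}\big)
$$

for some unknown function $\Phi$ and some unknown $\mathbb R^K$-valued function $V$.

Our main model has $K=1$, $Y_{it}=y_{ijt}$, $R_{it}=P_{ijt}$ and $S_{it}=1$. Taking $S_{it}=y_{ijt}$ covers data in which only transaction prices are recorded.

**Example 1 (Shocks to the Cost of Characteristics).** Let marginal cost be $c^0(X,A)+\sum_{k=1}^{K-1}c^k(X,A)\,\omega^k+\omega^0$, where the $\omega^k$ are unobserved and vary over time. Payoffs depend on $X$ only through $V=(g-c^0,c^1,\dots,c^{K-1})$. Take $Y$ to be the choice indicators of $K$ alternatives.

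**Example 2 (Log Prices).** Let $\delta=g(X)-\log P$, and let marginal cost be $e^{c(X,A)}\omega$. The margin is $e^{c}(e^{V-\delta}-\omega)$ with $V=g-c$. The factor $e^c$ does not affect the best response of a single-product seller, so $K=1$ and $R=\log P$.

**Example 3 (Wage Posting).** A worker values a job through $\delta=g(X)+\text{wage}$, where $X$ describes working conditions. A hire yields the employer $f(X,A)+\omega-\text{wage}$. Then $V=g+f$ and $R=-\text{wage}$, and $g$ measures the value of working conditions under unknown monopsony power.

**Example 4 (Sample Selection).** Let $R=g(X)+U(A,\epsilon)$ be observed when $S=\mathbb 1\{V(X,A)>\eta(A,\epsilon)\}$ equals one. Take $Y=S$. No covariate is excluded from $g$.

Fix a point $x$, and split $2K+4$ periods into two halves. Let $B_h$ now be the event that, in each half, the covariates visit in order, to within $h^2$, the point $x$ and the $K+1$ points that add $h$ to one coordinate of $Z$. For $b\in\mathbb R^{K+1}$, let $E_i(b)$ and $\tilde E_i(b)$ be the determinants, over the two halves, of the matrices with rows $(1,Y_{it}',S_{it}(R_{it}-Z_{it}'b))$. Define the criterion

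$$
Q_h(b)=h^{-2K-2}\,\mathbb E[E_i(b)\tilde E_i(b)\mid B_h].
$$

Let $\bar\Phi_i(v,w)=\mathbb E[\Phi(v,w,A_i,\epsilon_{it})\mid\mathbf X_i,A_i]$. Write $(\bar Y_i,\bar S_i,\bar U_i)$ for its components, viewed as functions of the covariates. Define $n_i\in\mathbb R^{K+1}$ by

$$
n_i'p=\bar S_i(x)\det\big(\nabla_z\bar Y_{i1}(x),\dots,\nabla_z\bar Y_{iK}(x),\,p\big)\quad\text{for all }p.
$$

**Proposition 2.** *Let $g$ satisfy the $K$-index condition, with $T\ge2K+4$, shocks that are i.i.d. given $(\mathbf X_i,A_i)$, and $S_{it}R_{it}$ square integrable. Suppose that $g$, $V(\cdot,A_i)$ and $\bar\Phi_i$ are uniformly bounded together with their first two derivatives, and that $\mathbb P(B_h)>0$ for small $h$. If the smallest eigenvalue of $\mathbb E[n_in_i'\mid B_h]$ does not tend to zero as $h\to0$, then $\nabla_zg(x)$ is point identified as the only $b$ with $Q_h(b)\to0$.*

## 5 Conclusion

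Fixed effects are usually treated as an obstacle to identification. In a model with a common willingness-to-pay function and neutral pricing, fixed effects in costs can instead resolve the endogeneity of prices. Under the smoothness, support and rank conditions of Theorem 1, a panel of fixed length identifies that function with no excluded instrument and no bound on the dimension of the shocks.

Several questions remain open. We have shown that two periods can fail and that six suffice under exchangeability, but we have not determined the minimum. Our converse for a common surplus index covers only products whose prices do not respond to rivals' surpluses. We also have not derived rates for estimators based on (4), which we expect to be slow.

## Appendix A: Proof of Theorem 2

**Part (a).** For each $(A,\epsilon)$, put $f(n)=d_j(\psi(n,A),A,\epsilon)$ and $\tilde f(n)=f(n)+\lambda n$. Since $|f'|\ge m>|\lambda|$, both are bijections of $\mathbb R$ and are monotone in the same direction. Hence $f\circ\tilde f^{-1}$ is increasing. Keep the same unobservables and define

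$$
\tilde g_j=g_j+\lambda\nu,\qquad \tilde c_j=\tilde g_j-\nu,\qquad \tilde d_j=\tilde f,\qquad \tilde u_j(\delta,A,\epsilon)=u_j\big(f(\tilde f^{-1}(\delta)),A,\epsilon\big).
$$

The new surplus of product $j$ is $n=\nu(x)$. For $k\ne j$, obtain $\tilde d_k$ by substituting $\psi(n,A)$ for $v_j$ in $d_k$, and leave everything else unchanged.

The new price of product $j$ is $\tilde g_j-\tilde f(\nu)=g_j-f(\nu)$, which is the old price. Its new utility is $u_j(f(\nu),A,\epsilon)$, which is the old utility. Rivals' prices and utilities are also unchanged, so the data are identical.

Assumptions 1–3 hold by construction. The function $\tilde G_i$ is $G_i$ composed with $\psi$. The function $\tilde H_i$ is $H_i$ composed with $\psi$, plus $\lambda n''\tilde G_i$. Since $\nu$ is bounded on $\mathcal X$, the chain rule gives Assumption 4.

**Part (b), case 1.** Given $(X_{it},A_i)=(x,A)$, the price equals $p_L=0.6+c(x,A)/2$ or $p_H=p_L+0.2$ with equal probability. At price $p$, the agent buys with probability $1-p$.

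Put $\tau=\tilde g(x)$. In the alternative structure, the agent buys if $\tau-P+\tilde\eta>0$, where $\tilde\eta$ is uniform on $[0,1]$. Couple the price with $\tilde\eta$ according to these joint probabilities:

| | $\tilde\eta\le p_L-\tau$ | $p_L-\tau<\tilde\eta\le p_H-\tau$ | $\tilde\eta>p_H-\tau$ |
|---|---|---|---|
| $P=p_L$ | $p_L/2$ | $0.1-\tau$ | $(1-p_H)/2+\tau$ |
| $P=p_H$ | $p_L/2-\tau$ | $0.1+\tau$ | $(1-p_H)/2$ |

All entries are positive, because $p_L\ge0.55$, $p_H\le0.85$ and $|\tau|\le0.05$. Each column sums to the length of its interval. The coupling can therefore be written as $P=\tilde P(x,A,\tilde\epsilon)$, where $\tilde\epsilon$ consists of $\tilde\eta$ and an independent uniform variable. Draw $\tilde\epsilon_{it}$ i.i.d. and independently of $(\mathbf X_i,A_i)$.

Each row sums to $1/2$. Purchase at $p_L$ has probability $0.1+(1-p_H)/2=(1-p_L)/2$, and purchase at $p_H$ has probability $(1-p_H)/2$. Thus the two structures give the same distribution of the data given $(\mathbf X_i,A_i)$.

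**Part (b), cases 2 and 3.** We first find a unit vector $e$ and a curve $\chi$, both depending measurably on $\mathbf X_i$, such that $\chi(e'X_{it})=X_{it}$ for every $t$. We also require the first two derivatives of $\chi$ to be bounded on bounded intervals, uniformly in $\mathbf X_i$.

In case 2, take $e$ parallel to $X_{i2}-X_{i1}$, or a fixed unit vector if this difference is zero. Set $\chi(v)=X_{i1}+(v-e'X_{i1})e$.

In case 3, let $r>0$ be a lower bound on the distances, and consider $T^2$ equally spaced directions in $[0,\pi)$. Each difference $X_{it}-X_{is}$ is at an angle less than $\pi/(2T^2)$ from being orthogonal to at most one of them. There are fewer than $T^2$ pairs, so some direction $e$ satisfies $|e'(X_{it}-X_{is})|\ge r\sin(\pi/(2T^2))$ for all $t\neq s$. Take the first such direction, and let $\chi$ be the Lagrange interpolating polynomial. Its nodes are bounded and uniformly separated, which gives the derivative bounds.

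Now take $(A_i,\mathbf X_i)$ as the fixed effect and set

$$
\tilde c(x)=\tilde g(x)-e'x,\qquad \tilde d(v,\tilde\epsilon)=\tilde g(\chi(v))-\tilde P(\chi(v),A_i,\tilde\epsilon).
$$

The surplus is $e'x$, so the price in period $t$ is $\tilde P(X_{it},A_i,\tilde\epsilon_{it})$. The structure of case 1 therefore satisfies Assumption 2. Here $c(\cdot,A)$, like $\tilde g$, is understood to be defined with its bounds on all of $\mathbb R^2$. The conditional means of the choice and the index at surplus $v$ are

$$
0.3-\tfrac12c(\chi(v),A_i)\qquad\text{and}\qquad\tilde g(\chi(v))-0.7-\tfrac12c(\chi(v),A_i).
$$

Both are uniformly bounded with their first two derivatives on bounded intervals, so Assumption 4 holds. ∎

## Appendix B: Proof of Theorem 3

For $a\ne b$, consider the operator of John (1938),

$$
\mathcal L_{ab}=\frac{\partial^2}{\partial\xi_{1a}\,\partial\xi_{2b}}-\frac{\partial^2}{\partial\xi_{1b}\,\partial\xi_{2a}}.
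$$

For every $\theta$ and every smooth $F$, it annihilates $F(\theta'\xi_1,\theta'\xi_2)$, because both terms equal $\theta_a\theta_bF_{12}$. Mollification preserves this functional form. The same conclusion therefore holds in the sense of distributions for every locally bounded measurable function of this form.

Fix $c$ outside a null set, with time average $\bar x$, and let $I$ be the indicator of one choice history. The functions

$$
p(\xi)=\mathbb E[I\mid\xi,c],\qquad q(\xi)=\mathbb E[I\,P_{ij2}\mid\xi,c]
$$

are identified almost everywhere on $O_c$. They satisfy $p(\xi)(\bar x+\xi_2)'\beta_0-q(\xi)=\mathbb E[I\delta_{ij2}\mid\xi,c]$.

Given $(c,A_i,\boldsymbol\epsilon_i)$, the whole surplus history depends on $\xi$ only through $(\theta_i'\xi_1,\theta_i'\xi_2)$, since $X_{ij3}=\bar x-\xi_1-\xi_2$. By Assumption 2′, so do $I$ and $I\delta_{ij2}$. By condition 1, the distribution over which they are averaged does not depend on $\xi$. Condition 3 and Fubini's theorem then give, on $O_c$,

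$$
\mathcal L_{ab}\,p=0,\qquad \mathcal L_{ab}\big[p\,(\bar x+\xi_2)'\beta_0-q\big]=0.
$$

An observationally equivalent value $\beta_0+\lambda$ must satisfy the same equations. Subtracting and applying the product rule,

$$
0=\mathcal L_{ab}\big[p\,(\bar x+\xi_2)'\lambda\big]=\lambda_b\frac{\partial p}{\partial\xi_{1a}}-\lambda_a\frac{\partial p}{\partial\xi_{1b}}\qquad\text{for all }a\ne b.
$$

If $\lambda\ne0$, the directions of these derivatives span the orthogonal complement of $\lambda$. Since $O_c$ is convex, $p$ is almost everywhere a function of $(\lambda'\xi_1,\xi_2)$. This holds for every history and almost every $c$, which is the excluded case. ∎

## Appendix C: Proof of Theorem 4

For $a<b$, let $D^{ab}$ be the determinant with rows $(1,X_{ta},X_{tb})$ for $t=1,2,3$. Let $\tilde D^{ab}$ be its counterpart for $t=4,5,6$. The Cauchy–Binet formula gives

$$
z_i=\sum_{a<b}D^{ab}\tilde D^{ab}\,\tilde e_i(X).
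$$

Let $\mathcal F$ be generated by $A_i$, $\boldsymbol\epsilon_i$ and the rival characteristics. Elliptical distributions with finite second moments have linear conditional means (Cambanis, Huang and Simons, 1981):

$$
\mathbb E[X_t\mid\mathcal F,\theta_i'X_t]=\mu_i+\Sigma_i\theta_i\,\frac{\theta_i'(X_t-\mu_i)}{\theta_i'\Sigma_i\theta_i}, \tag{6}
$$

where the second term is zero if $\theta_i=0$.

**Part (i).** Let $\mathcal G$ be generated by $\mathcal F$, by $\theta_i'X_t$ for $t\le3$, and by $X_4,X_5,X_6$. By Assumption 2′, all choices and indices are $\mathcal G$-measurable. Hence so are $e_i(\delta_{ij})$, $\tilde e_i(X)$ and $\tilde D^{ab}$.

Given $\mathcal G$, the vectors $X_1,X_2,X_3$ are independent with means (6). A determinant is linear in each row, so $\mathbb E[D^{ab}\mid\mathcal G]$ is the determinant evaluated at these means. The three means lie on one line, so this determinant is zero. Therefore $\mathbb E[z_ie_i(\delta_{ij})]=0$.

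Since $e_i(P_{ij})=e_i(X)'\beta_0-e_i(\delta_{ij})$,

$$
\sqrt N(\hat\beta-\beta_0)=-\Big(\frac1N\sum_iz_ie_i(X)'\Big)^{-1}\frac1{\sqrt N}\sum_iz_ie_i(\delta_{ij}).
$$

The law of large numbers and the central limit theorem give the result.

**Part (ii).** The periods are now i.i.d. given $A_i$. Hence $\Gamma=\sum_{a<b}\mathbb E[m^{ab}(m^{ab})']$, where $m^{ab}=\mathbb E[D^{ab}e_i(X)\mid A_i]$.

We use Andréief's identity, which follows by expanding both determinants. If $(f_t,f_t^*)$, $t=1,2,3$, are i.i.d. pairs of square-integrable vectors in $\mathbb R^3$, then

$$
\mathbb E[\det(f_1,f_2,f_3)\det(f_1^*,f_2^*,f_3^*)]=6\det\mathbb E[f_1f_1^{*\prime}].
$$

Apply it given $A_i$ to $(1,X_{ta},X_{tb})$ and $(1,y_{ijt},X_t'\lambda)$. The determinant on the right equals that of the $2\times2$ covariance matrix between the nonconstant entries. By (6), $\operatorname{Cov}(X_t,y_{ijt}\mid A_i)=\rho_i\Sigma_i\theta_i$. Thus

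$$
\lambda'm^{ab}=6\rho_i\big[(\Sigma_i\theta_i)_a(\Sigma_i\lambda)_b-(\Sigma_i\theta_i)_b(\Sigma_i\lambda)_a\big].
$$

Since $\Sigma_i$ is nonsingular, a vector $\lambda\neq0$ satisfies $\lambda'\Gamma\lambda=0$ if and only if $\rho_i\theta_i$ is almost surely a multiple of $\lambda$. The claim follows because $\Gamma$ is symmetric and positive semidefinite. ∎

## Appendix D: Proof of Proposition 2

Fix $b$ and condition on $(\mathbf X_i,A_i)$ in $B_h$. The rows of the matrix defining $E_i(b)$ are independent. Its conditional mean is therefore the determinant with rows $(1,\bar Y_i(X_{it})',r_i(X_{it}))$, where

$$
r_i(x)=\bar S_i(x)\big(g(x)-z'b\big)+\bar U_i(x).
$$

Subtract the first row from the others and expand to first order. This gives

$$
\mathbb E[E_i(b)\mid\mathbf X_i,A_i]=h^{K+1}\det\big(\nabla_z\bar Y_{i1},\dots,\nabla_z\bar Y_{iK},\nabla_zr_i\big)+O(h^{K+2}),
$$

with gradients evaluated at $x$.

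By the chain rule, the $z$-gradients of $\bar Y_{i1},\dots,\bar Y_{iK}$, $\bar S_i$ and $\bar U_i$ all lie in the span of the $z$-gradients of the $K$ components of $V$. So $\nabla_zr_i$ equals $\bar S_i(x)(\nabla_zg(x)-b)$ plus an element of that span. Any $K+1$ vectors in the span are linearly dependent, and the determinant reduces to $n_i'(\nabla_zg(x)-b)$.

The same expansion holds for $\tilde E_i(b)$, which is conditionally independent of $E_i(b)$. Hence

$$
Q_h(b)=(\nabla_zg(x)-b)'\,\mathbb E[n_in_i'\mid B_h]\,(\nabla_zg(x)-b)+O(h).
$$

It follows that $Q_h(\nabla_zg(x))\to0$, and the eigenvalue condition excludes every other $b$. The gradient in any observationally equivalent structure must also make $Q_h$ tend to zero, so it equals $\nabla_zg(x)$. ∎
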